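# The Limits of Shapley-Routed Expert Selection under Diminishing Returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapley values have recently been used, in the FedFMX framework, to decide which experts of a mixture-of-experts model learn from a sample. We study how good this decision can be when the value of a coalition of $K$ experts is non-negative and submodular, but not necessarily monotone.

1. Activating a prefix of the Shapley ranking, as FedFMX does, guarantees only a $\Theta(1/K)$ fraction of the optimum, even with the best stopping rule.
2. As $K$ grows, no rule that sees only the Shapley values guarantees more than $(\sqrt3-1)/2\approx0.3660$, even if it proposes subexponentially many coalitions and keeps the best. No other single semivalue allows more than $5/12$.
3. One biased coin per expert, set by the sign of its Shapley value, guarantees $(7-\sqrt{17})/8\approx0.3596$ in expectation.

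With a slightly different bias, the coin rule attains $(\sqrt3-1)/2$ on sums of submodular games whose third differences have constant sign. This class includes pairwise interference, coverage and facility location with costs. Our hard instances lie in it, so this is its exact optimal ratio. For arbitrary non-negative submodular games a gap below $0.007$ remains.

## 1 Introduction

A *mixture-of-experts* model must decide which experts to update on each sample. In class-incremental learning, every activated expert brings both a learning gain and a risk of forgetting, so the best subset has no prescribed size. FedFMX [1] treats this choice as a cooperative game. Its *Adaptive Expert Selection* (AES) module sorts the experts by Shapley value and adds them in that order until the gains diminish.

The value function used in [1] is a mean of individual scores minus a sum of non-negative costs. Under this formula no non-empty coalition beats the best single expert, since its value is at most the mean of its members' singleton values. Selecting a coalition becomes a real problem once experts interact, for example by covering the same features or interfering in the shared backbone. We therefore study the selection step for general value functions with diminishing returns. Two difficulties arise: (i) *Redundancy*: experts with similar scores may be substitutes, and a ranking activates them together; (ii) *Compression*: the Shapley value reduces all marginal contributions of an expert to one number.

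The first difficulty leads to **Key Question I:** *Can a better stopping rule make the Shapley ranking reliable?* The second leads to **Key Question II:** *How much of the optimal value can any rule recover from the Shapley values?*

For non-negative submodular games, our contributions are as follows.

- We show that the worst-case ratio of the best Shapley prefix lies between $1/(2K-1)$ and $1/(K-1)$.
- We construct games with many experts on which every Shapley-based rule obtains at most $(\sqrt3-1)/2+\varepsilon$ of the optimum. For any other fixed semivalue we obtain the ceiling $5/12+\varepsilon$.
- We give a randomized rule with ratio $(7-\sqrt{17})/8$. On the *tame* games of §3.1, retuning its bias matches the Shapley ceiling exactly.

## 2 Related Work

### 2.1 Selection by Shapley Values

The Shapley value [2] and other semivalues [3] are widely used to select data. Wang et al. [4] show that Shapley-based selection can be no better than chance when the utility is unrestricted. For monotone submodular utilities with curvature $c$, the top-ranked elements achieve a $(1-c)^2$ approximation under a cardinality budget [5]. Neither result determines the best use of the scores for a non-monotone submodular utility. We know of no earlier ceiling specific to Shapley values in that setting.

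### 2.2 Unconstrained Submodular Maximization

With polynomially many adaptive value queries, the optimal ratio is $1/2$ [6, 7]. Feige, Mirrokni and Vondrák [6] obtain $1/4$ from a uniformly random set, and $1/3$ from a non-adaptive rule based on the signs of the Banzhaf values. A recent paper [8] proves that general non-adaptive algorithms achieve $\sqrt2-1$ and cannot exceed $0.4955$. It also announces the optimal ratio $2(\sqrt{39}-6)\approx0.490$. Our rule improves on $1/3$ while still using one sign per expert. Our ceilings show that the ratio $\sqrt2-1$ needs more information than the Shapley values, and the ratio $0.490$ more than any one semivalue.

We borrow three ideas. Comparing a path from the optimum with two monotone paths is the double greedy analysis [7], in its continuous form [9, 10]. Biased coins based on out-degree minus in-degree, which is twice the Shapley value of a directed cut game, are known for Max-DICUT [11, 12, 13]. Hiding the optimum among elements that look alike is the method behind the lower bounds in [6, 11, 14]. The new ingredients are the inequality of Lemma 2 and the two families of games in §5.

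## 3 Methodology

We define the games in §3.1, the routers in §3.2 and our rule in §3.3. The scope of the results is discussed in §3.4.

### 3.1 Preliminaries

A *game* is a function $v:2^{[K]}\to\mathbb R$, and $\mathrm{OPT}=\max_S v(S)$. It is *submodular* if $v(S\cup\{k\})-v(S)$ is non-increasing in $S\not\ni k$. Its multilinear extension $V(x)$ is the expected value of a coalition that contains each $k$ independently with probability $x_k$. For submodular $v$, all second derivatives of $V$ are non-positive. Hence each $\partial_kV$ is non-increasing in every coordinate, and $V$ is concave along non-negative directions.

Let $\gamma_k(t)=\partial_kV(t\mathbf 1)$. A probability measure $\mu$ on $[0,1]$ defines the *semivalue*
$$\phi^\mu_k=\int\gamma_k(t)\,d\mu(t).$$
The uniform measure gives the Shapley value $\phi_k$, by Owen's formula [15]. The point mass at $1/2$ gives the Banzhaf value. We write $\phi(S)=\sum_{k\in S}\phi_k$ and $\gamma_S=\sum_{k\in S}\gamma_k$. Note that $\phi([K])=v([K])-v(\varnothing)$.

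A game is *centered* if $v(\varnothing)=0$ and all its Shapley values vanish. Every game has the centered version
$$\tilde v(S)=v(S)-v(\varnothing)-\phi(S).\tag{1}$$

We call a game *tame* if it is the sum of two submodular games, one with all third derivatives $\partial_i\partial_j\partial_kV\ge0$ and one with all of them $\le0$. Equivalently, the discrete third differences have these signs. The first condition is the second-order supermodularity of [16]. Centering preserves submodularity and tameness. Tame games are closed under sums and under subtracting additive costs. They include:

- gain minus joint Fisher cost, $\sum_{k\in S}r_k-\big(\sum_{k\in S}u_k\big)^\top F\big(\sum_{k\in S}u_k\big)$, when $u_k^\top Fu_l\ge0$ for $k\ne l$;
- coverage, facility location, directed graph cuts and hypergraph cuts;
- $\psi(\sum_{k\in S}w_k)$ with $w_k\ge0$ and $\psi(t)=\sqrt t$ or $\psi(t)=\log(1+t)$.

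### 3.2 Score-Based Routers

A *$\mu$-router* receives the exact vector $(\phi_1^\mu,\dots,\phi_K^\mu)$ and outputs a list of $e^{o(K)}$ coalitions. It may use randomness and unlimited computation. Its value is the expected value of the best coalition on its list. For uniform $\mu$ we call it a *Shapley router*.

A router that lists all prefixes of the Shapley ranking does at least as well as AES with any stopping rule. Ceilings for Shapley routers therefore apply to AES, although AES also evaluates $v$ on those prefixes.

### 3.3 Shapley-Biased Activation

For a parameter $q<1/2$, *Shapley-Biased Activation* (**SBA**) activates each expert independently with probability
$$z_k=\begin{cases}1-q,&\phi_k>0,\\ q,&\phi_k\le0.\end{cases}\tag{2}$$
It outputs a single coalition, whose expected value is $V(z)$. We use two parameters:
$$q_\star=\frac{\sqrt3-1}{2},\qquad q_\circ=\frac{7-\sqrt{17}}8 .$$

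### 3.4 Discussion

Our results concern the coalition value obtained in one selection step, not test accuracy. The particular formula in [1] need not be submodular or non-negative, so the theorems describe its selection mechanism rather than that formula. The prefix bound holds for every $K\ge2$. The ceilings for general routers are asymptotic in $K$, since a small pool can be searched exhaustively.

## 4 Theoretical Analysis

The theorems use the following assumption. All proofs are in Appendices A–E.

**Assumption 1.** *(Diminishing Returns)* The game $v$ is submodular and non-negative.

The guarantees rest on two inequalities for centered games.

**Lemma 1. Fair Coins.** *If $v$ is centered and submodular, then $v(C)\le2V(\tfrac12\mathbf 1)$ for every $C\subseteq[K]$.*

**Lemma 2. Biased Coins.** *Let $v$ be centered and submodular. Suppose that $q=q_\circ$, or that $v$ is tame and $q=q_\star$. Put $\delta=1-2q$ and $\beta=3q-1$. For every $z\in\{q,1-q\}^K$ and every partition $[K]=C\sqcup D$,*
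$$V(z)\ \ge\ 2\delta\,V(\tfrac12\mathbf 1)+\beta\,\big(v(C)+v(D)\big).\tag{3}$$

The first theorem answers Key Question I.

**Theorem 1. Shapley Prefixes.** *Let $K\ge2$. Under Assumption 1, some prefix of the Shapley ranking, possibly empty, has value at least $\mathrm{OPT}/(2K-1)$. For every $\varepsilon>0$ there is a non-negative tame game with distinct Shapley values in which every prefix has value at most $\big(\frac1{K-1}+\varepsilon\big)\mathrm{OPT}$.*

The next two theorems address Key Question II.

**Theorem 2. Guarantee of SBA.** *Under Assumption 1, SBA with $q=q_\circ$ has expected value at least $q_\circ\,\mathrm{OPT}$. If $v$ is also tame, SBA with $q=q_\star$ has expected value at least $q_\star\,\mathrm{OPT}$.*

**Theorem 3. Ceilings for All Routers.** *Let $\varepsilon>0$.*

*(i) For every Shapley router there are non-negative tame games, with arbitrarily large $K$ and $\mathrm{OPT}>0$, on which its value is at most $(q_\star+\varepsilon)\mathrm{OPT}$.*

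*(ii) For every $\mu$ and every $\mu$-router there are games satisfying Assumption 1, with arbitrarily large $K$ and $\mathrm{OPT}>0$, on which its value is at most $(\frac5{12}+\varepsilon)\mathrm{OPT}$.*

Thus the optimal ratio of Shapley routers on non-negative tame games is exactly $(\sqrt3-1)/2$. On this class, exact Shapley values and a subexponential list give no better worst-case guarantee than the signs and one random coalition.

## 5 Hard Instances

### 5.1 Instance Setups

Split the experts into four blocks $B_1,\dots,B_4$, and let $x_j(S)=|S\cap B_j|/|B_j|$. The coalition $B_1\cup B_3$ will have high value. The scores will not distinguish $B_1$ from $B_2$, or $B_3$ from $B_4$.

**Lemma 3. Hidden Blocks.** *Let $G:[0,1]^4\to[0,\infty)$ be continuously differentiable, with every partial derivative non-increasing in every coordinate. Put $g_j=\int\partial_jG(t\mathbf 1)\,d\mu(t)$, and let $\eta>|g_2|+|g_3|$. For every $\mu$-router there are games satisfying Assumption 1, with arbitrarily large $K$, such that $\mathrm{OPT}\ge G(1,0,1,0)$ and the router's value is at most*
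$$\max_{a,b\in[0,1]}G(a,a,b,b)+2\eta .$$
*Each game is $G(x(S))$ plus an affine function of $x(S)$.*

**Shapley instance.** With $c=\sqrt3-\frac32$ and a large integer $d$, let
$$\begin{aligned}G(x)={}&x_1(1-x_2)+x_3(1-x_4)+\tfrac12(1+x_1-x_4)+c\,(1-x_2+x_3)\\&-(\tfrac12+c)\big[(1-x_1)(1-x_2)^d(1-x_4)+x_1x_3^dx_4\big].\end{aligned}\tag{4}$$
The bracket vanishes at $(1,0,1,0)$ and tends to zero in the interior of the cube as $d$ grows. Yet it almost cancels the Shapley values of $B_2$ and $B_3$, through the first and last few arrivals of a random ordering.

**Semivalue instance.** Let $\tau=\int t\,d\mu(t)$ and $h(s,t)=s(1-t)-\frac12\max(s-t,0)^2$. Take
$$G(x)=(1-\tau)^2x_1(1-x_2)+\tau(1-\tau)\,h(x_2,x_3)+\tau^2x_3(1-x_4).\tag{5}$$
The second term of $h$ has zero gradient on the diagonal, so it lowers the router's value without changing any $g_j$.

### 5.2 Main Results and Comparison

**Table 1.** Worst-case ratios for non-negative submodular games. New bounds are in bold.

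| Selection rule | Guarantee | Ceiling |
|---|---|---|
| Best Shapley prefix | **1/(2K−1)** | **1/(K−1)** |
| Shapley router | **0.3596…** | **0.3660…** |
| Shapley router, tame games | **0.3660…** | **0.3660…** |
| Banzhaf router | 1/3 [6] | **5/12** |
| Router for the best single semivalue | **0.3596…** | **5/12** |
| Arbitrary non-adaptive queries | 0.4142… [8] | 0.4955 [8] |
| Adaptive queries | 1/2 [7] | 1/2 [6] |

## 6 Conclusion

For non-negative submodular coalition values, no stopping rule gives the Shapley ranking a constant guarantee. Biased coins do, and they come within $0.007$ of the best ratio that Shapley values allow. On tame games they attain that ratio, which is $(\sqrt3-1)/2$. We have not closed the gap for arbitrary submodular games. Proving (3) at $q=q_\star$ without tameness would do so. We also do not know whether some semivalue attains $5/12$.

## Appendix A. Proofs of Lemma 1 and Theorem 1

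**Lemma 1.** Let $D=[K]\setminus C$. For $t\le\frac12$, let $x(t)$ equal $1-t$ on $C$ and $t$ on $D$. Since $t\mathbf 1\le x(t)\le(1-t)\mathbf 1$,
$$v(C)-V(\tfrac12\mathbf 1)=\int_0^{1/2}\Big[\sum_{k\in C}\partial_kV(x(t))-\sum_{k\in D}\partial_kV(x(t))\Big]dt\le\int_0^{1/2}\gamma_C-\int_{1/2}^1\gamma_D .$$
As $\phi(D)=0$, the right side equals $\int_0^{1/2}(\gamma_C+\gamma_D)=V(\frac12\mathbf 1)$. ∎

**Theorem 1, guarantee.** Assume $\phi_1\ge\dots\ge\phi_K$, and put $S_j=\{1,\dots,j\}$. Give the experts independent uniform arrival times in $[0,1]$. Let $y_k$ be the marginal contribution of $k$ in $\tilde v$ when it arrives. Then $\mathbb Ey_k=0$ and $y([K])=0$.

Deleting the experts outside $S$ can only increase the marginal contributions of those in $S$. Hence $y(S)\le\tilde v(S)$, and taking expectations gives $\tilde v\ge0$. The variables $Z_j=\tilde v(S_j)-y(S_j)$ are therefore non-negative, with mean $\tilde v(S_j)$.

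Let $\chi_k$ indicate that $k$ arrives before time $\frac12$. Summation by parts and $\mathbb E(\chi_j-\chi_{j+1})=0$ give
$$\tilde V(\tfrac12\mathbf 1)=\mathbb E\sum_ky_k\chi_k=\sum_{j=1}^{K-1}\mathbb E\big[Z_j(\chi_{j+1}-\chi_j)\big]\le\sum_{j=1}^{K-1}\tilde v(S_j).$$

The sequence $v(\varnothing)+\phi(S_j)$ is concave in $j$ and non-negative at $j=0$ and $j=K$. Thus $\tilde v(S_j)\le v(S_j)$. The set $A=\{k:\phi_k>0\}$ is a prefix, and $v(\varnothing)+\phi(A)\le v(A)$ because $\tilde v\ge0$. By Lemma 1, every $C$ satisfies
$$v(C)=\tilde v(C)+v(\varnothing)+\phi(C)\le2\sum_{j=1}^{K-1}v(S_j)+v(A).$$
The right side is at most $2K-1$ times the best prefix value.

**Theorem 1, example.** Let $v(S)$ count the edges of the path $1,2,\dots,K$ that have exactly one endpoint in $S$. This game is tame. All its Shapley values vanish, since an edge contributes $+1$ to its first endpoint to arrive and $-1$ to its second. Add $\xi\sum_{k\in S}(K-k)$ with $\xi>0$, so that the ranking is $1,\dots,K$. Every prefix has value at most $1+\xi K^2$, while the odd-numbered experts have value at least $K-1$. Take $\xi$ small. ∎

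## Appendix B. Proof of Lemma 2

Put $\lambda=4\delta-1$. Then $2\beta=1-3\delta$ and $\lambda=\delta-2\beta$. The two cases have $\delta=(\sqrt{17}-3)/4$ and $\delta=2-\sqrt3$. In both,
$$\tfrac14<\delta<\tfrac3{10},\qquad 2q^2\le\delta\le q .\tag{6}$$

Let $A=\{k:z_k=1-q\}$. Consider the four blocks $A\cap C$, $A\cap D$, $C\setminus A$ and $D\setminus A$, some of which may be empty. For $a=(x_1,x_2)$ and $b=(x_3,x_4)$, let $G(a,b)$ be the value of $V$ at the vector equal to $x_j$ on the $j$th block. In the arguments of $G$ we write $\mathbf 0=(0,0)$ and $\mathbf 1=(1,1)$.

Put $T=G(\mathbf 1,\mathbf 0)$, and define the interaction between $A$ and its complement by
$$I(a,b)=G(a,b)-G(a,\mathbf 0)-G(\mathbf 1,b)+T.\tag{7}$$
We have $I(\mathbf 1,b)=I(a,\mathbf 0)=0$, and submodularity gives
$$I(a,b')+I(a',b)\ge I(a,b)+I(a',b')\qquad(a\le a',\ b\le b').\tag{8}$$
It follows that $I$ is non-negative, non-increasing in $a$ and non-decreasing in $b$. Also, $\partial_3I$ and $\partial_4I$ are non-increasing in $a$, while $-\partial_1I$ and $-\partial_2I$ are non-decreasing in $b$.

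We use the points
$$m=(\tfrac12,\tfrac12),\quad a_1=(\tfrac12,1),\quad a_2=(1,\tfrac12),\quad b_3=(\tfrac12,0),\quad b_4=(0,\tfrac12)$$
and the quantities
$$\begin{aligned}
M&=I(m,m),\\
P&=I(a_1,m)+I(a_2,m)+I(m,b_3)+I(m,b_4),\\
Q&=I(a_2,b_3)+I(a_1,b_4),\\
Q'&=I(a_1,b_3)+I(a_2,b_4),\\
U&=G(a_1,\mathbf 0)+G(a_2,\mathbf 0)+G(\mathbf 1,b_3)+G(\mathbf 1,b_4).
\end{aligned}$$

**Step 1: centering determines $T$.** Let $J(s,t)=I(s\mathbf 1,t\mathbf 1)$, and put
$$R_1=-\int_0^{1/2}\partial_sJ(u,u)\,du\ge0,\qquad R_2=\int_{1/2}^1\partial_tJ(u,u)\,du\ge0,\qquad R=R_1+R_2 .$$
By (7) and $v(\varnothing)=0$, we have $0=\phi(A)=\int_0^1\partial_sJ(u,u)\,du+T$. Since $J(1,1)=0$, we also have $\int_{1/2}^1(\partial_sJ+\partial_tJ)(u,u)\,du=-M$. Therefore
$$T=M+R.\tag{9}$$

**Step 2: an upper bound on $v(C)+v(D)$.** Let $\Gamma(s,t)=G((1,s),(t,0))$, so that $v(C)=\Gamma(0,1)$. For $u\le\frac12$,
$$\partial_t\Gamma(u,1-u)\le\partial_t\Gamma(u,u),\qquad\partial_s\Gamma(u,1-u)\ge\partial_s\Gamma(1-u,1-u).$$
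Integrating along the segment from $(\frac12,\frac12)$ to $(0,1)$ gives
$$v(C)\le\Gamma(\tfrac12,\tfrac12)+\int_0^{1/2}\partial_t\Gamma(u,u)\,du-\int_{1/2}^1\partial_s\Gamma(u,u)\,du .$$
Substituting (7) in all three terms yields
$$v(C)\le I(a_2,b_3)+X+Y+2G(a_2,\mathbf 0)+2G(\mathbf 1,b_3)-3T,$$
where
$$X=\int_0^{1/2}\partial_3I((1,u),(u,0))\,du,\qquad Y=-\int_{1/2}^1\partial_2I((1,u),(u,0))\,du .$$
The monotonicity properties following (8), together with the chain rule, give
$$\begin{aligned}
X&\le\int_0^{1/2}\partial_3I(u\mathbf 1,(u,0))\,du\\
&=I(m,b_3)-\int_0^{1/2}(\partial_1+\partial_2)I(u\mathbf 1,(u,0))\,du\ \le\ I(m,b_3)+R_1,\\[4pt]
Y&\le-\int_{1/2}^1\partial_2I((1,u),u\mathbf 1)\,du\\
&=I(a_2,m)+\int_{1/2}^1(\partial_3+\partial_4)I((1,u),u\mathbf 1)\,du\ \le\ I(a_2,m)+R_2 .
\end{aligned}$$
Exchanging the indices $1\leftrightarrow2$ and $3\leftrightarrow4$ gives the corresponding bound on $v(D)$. Adding the two,
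$$v(C)+v(D)\le Q+P+2R+2U-6T.\tag{10}$$

**Step 3: a lower bound on $V(z)$.** Let $\mathbf a$ take the values $m,a_1,a_2,\mathbf 1$ with probabilities $2\delta,2\beta,2\beta,\lambda$. These sum to one. Independently, let $\mathbf b$ take the values $m,b_3,b_4,\mathbf 0$ with the same probabilities.

Each coordinate of $\mathbf a$ equals $\frac12$ with probability $2q$, so it has mean $1-q$. Both coordinates equal $\frac12$ with probability $2\delta$, which lies in $[4q^2,2q]$ by (6). The law of $\mathbf a$ is thus a mixture of the laws with independent and with identical coordinates. Jensen's inequality applies to each of these, because $G$ is concave along each coordinate and along the direction $(1,1)$. The same holds for $\mathbf b$, whose coordinates have mean $q$.

Hence $V(z)\ge\mathbb EG(\mathbf a,\mathbf b)$. By (7), this reads
$$V(z)\ge4\delta^2M+4\delta\beta P+4\beta^2(Q+Q')+2\delta\big(G(m,\mathbf 0)+G(\mathbf 1,m)\big)+2\beta U+(2\lambda-1)T.\tag{11}$$

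**Step 4: combining the bounds.** Let $\Delta$ be the left side of (3) minus its right side. We use (10), (11) and
$$V(\tfrac12\mathbf 1)=M+G(m,\mathbf 0)+G(\mathbf 1,m)-T.$$
The terms $U$, $G(m,\mathbf 0)$ and $G(\mathbf 1,m)$ cancel. The coefficient of $T$ is $2\lambda-1+2\delta+6\beta=\delta$. Substituting (9),
$$\Delta\ge\lambda(\delta M+\beta P+R)+4\beta^2Q'-\beta(1-4\beta)Q.\tag{12}$$

Monotonicity of $I$ gives $P\ge2Q$. Two applications of (8) give
$$M+I(a_2,b_4)\ge I(m,b_4)+I(a_2,m),\qquad M+I(a_1,b_3)\ge I(m,b_3)+I(a_1,m).$$
Thus $2M+Q'\ge P\ge2Q$.

Replacing $P$ by $2Q$ in (12) leaves the coefficient $-\beta(1-2\delta)<0$ on $Q$. Replacing $Q$ by $M+Q'/2$ then gives
$$\Delta\ge\big(\delta^2+\tfrac32\delta-\tfrac12\big)M+\lambda R+\tfrac\beta2(3-10\delta)Q'.\tag{13}$$
The last two terms are non-negative by (6). For $q=q_\circ$ the coefficient of $M$ is zero, which proves the first case.

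**Step 5: tame games.** We claim that $R\ge M/2$. Let $\rho=-\partial_s\partial_tJ\ge0$. Then $J(s,t)$ is the integral of $\rho$ over $[s,1]\times[0,t]$, and so
$$M=\int_{1/2}^1\!\int_0^{1/2}\rho\,dt\,ds,\qquad R_1=\iint_{0<t<s<1/2}\rho,\qquad R_2=\iint_{1/2<t<s<1}\rho .$$
These formulas are linear in the game and do not use centering. We may therefore treat the two summands of a tame game separately.

If the third derivatives are non-negative, then $\rho$ is non-increasing in both variables. Chebyshev's integral inequality for two non-increasing functions gives
$$R_1\ge\int_0^{1/2}(\tfrac12-t)\rho(\tfrac12,t)\,dt\ge\tfrac14\int_0^{1/2}\rho(\tfrac12,t)\,dt\ge\tfrac12M .$$
If they are non-positive, then $\rho$ is non-decreasing in both variables, and likewise
$$R_2\ge\int_{1/2}^1(s-\tfrac12)\rho(s,\tfrac12)\,ds\ge\tfrac14\int_{1/2}^1\rho(s,\tfrac12)\,ds\ge\tfrac12M .$$
This proves the claim, so (13) gives $\Delta\ge(\delta^2+\frac72\delta-1)M$. At $\delta=2-\sqrt3$ the coefficient is $(26-15\sqrt3)/2$, which is positive because $676>675$. ∎

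## Appendix C. Proof of Theorem 2

Let $C$ be optimal, $D=[K]\setminus C$ and $A=\{k:\phi_k>0\}$. Since $\delta+\beta=q$, Lemmas 1 and 2 give
$$\tilde V(z)\ge q\,\tilde v(C)+\beta\,\tilde v(D).$$
By (1) and (2), $V(z)=\tilde V(z)+v(\varnothing)+q\,\phi([K])+\delta\,\phi(A)$. Using $1-q-\beta=2\delta$,
$$V(z)\ge q\,v(C)+\beta\,v(D)+2\delta\,v(\varnothing)+\delta\big(\phi(D)+\phi(A)\big).$$
Now $\phi(A)\ge\phi(C)$, so $\phi(D)+\phi(A)\ge v([K])-v(\varnothing)$. Hence
$$V(z)\ge q\,v(C)+\beta\,v(D)+\delta\big(v(\varnothing)+v([K])\big)\ge q\,\mathrm{OPT}.\qquad∎$$

## Appendix D. Proof of Lemma 3

Choose an integer $r\ge1$ with $|g_2-g_1/r|+|g_3-g_4/r|<\eta$. Take blocks of sizes $rn,n,n,rn$. The game $S\mapsto G(x(S))$ is submodular, because each marginal contribution is the integral of a partial derivative of $G$ over a segment of fixed length.

The total score of $B_j$ tends to $g_j$ as $n\to\infty$. Indeed, if $S$ contains each expert independently with probability $t$, then $x(S)\to t\mathbf 1$ in probability, uniformly in $t$. Moreover $\nabla G$ is bounded and uniformly continuous.

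Adding $e_jx_j(S)+\max(-e_j,0)$ to the game raises the total score of $B_j$ by $e_j$ and changes no other score. For large $n$ we can therefore choose $e_1,\dots,e_4$ with $\sum_j|e_j|<\eta$ so that the block totals are exactly $g_1,\ g_1/r,\ g_4/r,\ g_4$. The added function takes values in $[0,\eta]$. The resulting game satisfies Assumption 1 and has $\mathrm{OPT}\ge G(1,0,1,0)$. By symmetry within blocks, every expert in $A=B_1\cup B_2$ has score $g_1/(rn)$, and every other expert has score $g_4/(rn)$.

Fix $A$, and choose $B_2\subset A$ and $B_3\subset[K]\setminus A$ uniformly at random. The scores do not depend on this choice, so the router's list is independent of it.

Consider a listed coalition $S$ that contains a fraction $a$ of $A$ and a fraction $b$ of its complement. Hoeffding's inequality for sampling without replacement [17] gives
$$\Pr\big[|x_2(S)-a|>\xi\big]\le2e^{-2n\xi^2},\qquad\Pr\big[|x_3(S)-b|>\xi\big]\le2e^{-2n\xi^2}.$$
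Also $|x_1-a|=|x_2-a|/r$ and $|x_4-b|=|x_3-b|/r$.

Choose $\xi>0$ so that moving each coordinate by at most $\xi$ changes $G$ by at most $\eta/2$. The list has size $e^{o(n)}$. By a union bound, with probability $1-o(1)$ every listed coalition has value at most $\max_{a,b}G(a,a,b,b)+\frac32\eta$. All values are bounded independently of $n$. For large $n$ the claimed bound therefore holds on average over the blocks, and hence for some choice of them. ∎

## Appendix E. Proof of Theorem 3

**(i)** Take $G$ from (4). All its second derivatives are non-positive. It is non-negative because
$$\tfrac12(1-x_4)+c(1-x_2)\ge(\tfrac12+c)(1-x_1)(1-x_2)^d(1-x_4)$$
and
$$\tfrac12x_1+cx_3\ge(\tfrac12+c)\,x_1x_3^dx_4 .$$

The games of Lemma 3 are tame. The first line of (4) and the affine correction give a submodular game with zero third differences. Sampling experts from the blocks with replacement writes the first product in the bracket as an average of indicators $\mathbb 1[S\cap E=\varnothing]$, and the second as an average of indicators $\mathbb 1[E\subseteq S]$. The negatives of these indicators are submodular, with non-negative and non-positive third differences respectively.

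Integrating along the diagonal,
$$g_2=-g_3=-\tfrac12-c+(\tfrac12+c)\frac d{d+2}=-\frac{1+2c}{d+2}.$$
So $\eta$ can be made arbitrarily small by taking $d$ large.

We have $G(1,0,1,0)=3+2c=2\sqrt3$. Put $\theta=\frac12-c=2-\sqrt3$. Dropping the last term of (4),
$$G(a,a,b,b)\le a(1-a)+b(1-b)+\theta(a-b)+1-\theta\le\frac{1+\theta^2}2+1-\theta=3-\sqrt3 .$$
Since $(3-\sqrt3)/(2\sqrt3)=q_\star$, Lemma 3 proves the claim.

**(ii)** Take $G$ from (5), and put $w=\tau(1-\tau)\in[0,\frac14]$. The derivatives
$$\partial_sh=1-\max(s,t),\qquad\partial_th=-\min(s,t)$$
are continuous and non-increasing in both variables. For $s\le t$ we have $h=s(1-t)\ge0$, and for $s\ge t$ we have $h=s-\frac12(s^2+t^2)\ge0$. Thus $G$ meets the hypotheses of Lemma 3. Furthermore,
$$g_2=-(1-\tau)^2\tau+w(1-\tau)=0,\qquad g_3=-w\tau+\tau^2(1-\tau)=0,\qquad G(1,0,1,0)=1-2w .$$

The function $(a,b)\mapsto G(a,a,b,b)$ is continuously differentiable and piecewise quadratic. On $a>b$ its Hessian is diagonal with non-positive entries. On $a<b$ its Hessian has non-positive diagonal and determinant $3w^2\ge0$. It is therefore concave.

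Its gradient vanishes at $a=1/(2-\tau)$ and $b=\tau/(1+\tau)$, where $a\ge b$. Its maximum is thus
$$\frac{1-\tau}{2(2-\tau)}+\frac{\tau^3}{2(1+\tau)}=\frac{1-w^2}{2(2+w)} .$$
Finally,
$$\frac{1-w^2}{2(2+w)(1-2w)}\le\frac5{12}\iff(4w-1)(w+4)\le0,$$
which holds for $w\in[0,\frac14]$. Lemma 3 with small $\eta$ completes the proof. ∎
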